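# DP-SK: The Optimal Competitive Ratio for Private and Fair Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms that allocate treatments should protect each user's outcome and serve every user well. The DP-NCB framework of Sarkar, Pandey and Ray Chowdhury pursues both goals, and its Nash regret bounds are minimax optimal up to logarithms. Minimax regret, however, does not say what fraction of the attainable Nash welfare an algorithm delivers on a given instance.

We determine the best possible fraction, measured against a private algorithm that knows the $k$ arm means up to relabeling. Under $\epsilon$-global differential privacy, the optimal competitive ratio is $\Theta\big(1+\frac{\log k}{1+\epsilon}\big)$. It is $\Theta(1)$ without privacy and $\Theta(\log k)$ under local privacy. Global privacy is therefore free only when $\epsilon=\Omega(\log k)$, however long the horizon. The lower bounds hold on instances where the benchmark earns 99% of the optimal mean. The ratio of DP-NCB is asymptotically at least $k$. We attain the optimal ratios with Differentially Private Screen-and-Knockout (DP-SK), which also satisfies the fixed-horizon Nash regret bounds of DP-NCB.

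## 1 Introduction

When each round of a bandit problem serves a different person, high average reward can conceal poor service to early arrivals. Barman et al. (2023) therefore score a learner by its **Nash social welfare**, the geometric mean of the users' expected rewards. The same users also need privacy, since later decisions can reveal their outcomes. Sarkar et al. (2025a) combine these requirements in DP-NCB, with Nash regret $\widetilde O(\sqrt{k/T}+k/(\epsilon T))$ under global differential privacy (DP). By this measure only logarithms remain to be gained, and privacy is essentially free once $\epsilon\gtrsim\sqrt{k/T}$.

A screening trial shows what this measure misses. Suppose most drugs are inert, while an unknown fraction $q$ of them cure with an unknown probability $x$. A non-private learner can try drugs at random and adopt the first one that cures somebody. This takes about $1/(qx)$ patients and requires no knowledge of $q$ or $x$.

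Adopting that drug, however, announces one patient's outcome. A private learner must be willing to stay with a drug even when it has cured nobody. How long it should stay depends on $x$. It therefore has to hedge over the possible values of $x$, and the patients pay for the hedge. We determine this cost up to constants.

**Our Contributions**

- We prove that every $\epsilon$-global DP algorithm loses a factor $\Omega(1+\log k/(1+\epsilon))$ in Nash welfare against a private algorithm tailored to the instance (Theorem 1).
- We match this bound with DP-SK, without giving up the Nash regret bound of DP-NCB (Theorem 2). The guarantee holds for every instance and every individual user. It also shows that a constant ratio is possible without privacy.
- For $(\epsilon,\delta)$-DP with $\epsilon\ge1$, we show that the optimal ratio is the smaller of the pure-DP ratio and $1/\delta$, up to constants (Theorem 3).
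- In the local model, the optimal ratio is $\Theta(\log k)$ for every $\epsilon$ (Theorem 4). In both models, the ratio of DP-NCB is asymptotically no better than that of uniform sampling (Proposition 5).

Appendix A discusses earlier work and the ideas we borrow.

## 2 Preliminaries

**Multi-armed Bandit (MAB).** An instance $\nu$ consists of $k\ge2$ distributions on $[0,1]$. Their means $\mu=(\mu_i)$ have maximum $\mu^*>0$ and average $\bar\mu$. In round $t$ the learner selects arm $I_t$ and receives reward $X_t$. Let $N_i(t)$ count the pulls of arm $i$ through round $t$, and define
$$w_t=\mathbb E[\mu_{I_t}],\qquad \mathrm{NSW}_T=\Big(\prod_{t=1}^Tw_t\Big)^{1/T},\qquad \mathrm{NR}_T=\mu^*-\mathrm{NSW}_T.$$

**Differential Privacy (DP).** Let $\pi(a\mid z)$ be the probability that the learner selects the arm sequence $a$ when fed the reward sequence $z$. The learner is *$\epsilon$-global DP* if $\pi(a\mid z)\le e^\epsilon\pi(a\mid z')$ whenever $z,z'$ differ in one entry. It is *$(\epsilon,\delta)$-global DP* if $\pi(E\mid z)\le e^\epsilon\pi(E\mid z')+\delta$ for all such $z,z'$ and all sets $E$. On a Bernoulli instance,
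$$\Pr[I_{1:T}=a]=\mathbb E\,\pi(a\mid z),\qquad z_t\sim\mathrm{Ber}(\mu_{a_t})\text{ independently}.\tag{1}$$

An *$\epsilon$-local DP* learner sees only a report drawn from a channel $Q_t(\cdot\mid X_t)$ satisfying $Q_t(\cdot\mid x)\le e^\epsilon Q_t(\cdot\mid x')$ for all $x,x'$. It may choose the channels adaptively.

**Competitive Ratio.** Fix a privacy model and budget. Define
$$\mathrm{OPT}_T(\mu)=\sup_{\mathcal B}\inf_{\nu'}\mathrm{NSW}_T(\mathcal B,\nu'),\qquad \rho_T(\mathcal A)=\sup_\nu\frac{\mathrm{OPT}_T(\mu)}{\mathrm{NSW}_T(\mathcal A,\nu)}.$$
Here $\mathcal B$ ranges over the private algorithms, and $\nu'$ over the instances whose means are a permutation of $\mu$. Thus the benchmark is *tailored* to the list of means, but must still learn which arm is which. Uniform sampling has ratio at most $k$.

**Notation.** Put $b=1/(1+e^\epsilon)$ and $\theta=1-2b$. The two models differ through the following quantities.

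| Model | $r(x)$ | $h$ | $x_0$ |
|---|---|---|---|
| Global | $\min\{1,\epsilon\}\,x$ | $\max\{1,\lfloor\epsilon\rfloor\}$ | $1/2$ |
| Local | $\theta^2x^2/(b+\theta x)$ | $1$ | $b$ |

Roughly $1/r(x)$ private pulls distinguish mean $x$ from mean zero. In both models, $r$ and $x^2/r(x)$ are increasing on $(0,\infty)$, $r(x)\le x$, and $r(x/3)\ge r(x)/9$. The optimal ratio will have order
$$L=1+\lfloor(\log_2k)/h\rfloor.$$
Constants are absolute unless they carry a subscript.

## 3 A Primer on Algorithm Design

DP-SK keeps the two-phase outline of DP-NCB, but its first phase searches for a good arm and uses it immediately. Every operation below uses fresh pulls.

**Private Estimates.** To estimate a mean from $n$ pulls in the global model, add $\mathrm{Lap}(1/\epsilon)$ to the reward sum and divide by $n$. In the local model, each user reports $Y\sim\mathrm{Ber}(b+\theta X)$, and the estimate is $(\bar Y-b)/\theta$.

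**Knockout.** $\mathrm{Knockout}(n)$ takes a list of arms, possibly with repetitions. In stage $s=0,1,\dots$ it pairs the surviving entries, giving a bye if their number is odd. Both entries of a pair are estimated from $\lceil n(3/2)^s\rceil$ pulls each, and the larger estimate advances, with ties broken arbitrarily. The last survivor wins.

> **Algorithm 1: Search$(B)$**
>
> For each bracket $j=1,\dots,L$:
>
> 1. Fill $m_j=\min\{2^{hj},B\}$ slots with independent uniform arms. Pull each slot's arm $\lfloor B/m_j\rfloor$ times.
> 2. If $h=1$, nominate each slot with probability $1/2$. If $h\ge2$, round each reward $X$ to a $\mathrm{Ber}(X)$ bit. Nominate a slot with probability $1-2^{-h}$ if any of its bits is one, and with probability $2^{-h}$ otherwise.
> 3. If there are $M_j\ge1$ nominees, run $\mathrm{Knockout}(n_j)$ on them, where $n_j=\lfloor B/M_j\rfloor$.
>
> Run $\mathrm{Knockout}(B)$ on the bracket winners and return its winner (arm 1 if there are none). Pad with pulls of arm 1 to use exactly $33LB$ pulls.

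Step 2 lets a single success raise the chance of further attention by a factor of about $2^h$. This allows one bracket to cover a range of means of ratio $2^h$.

**Audits.** Audit $n$, for $n=1,2,4,\dots$, estimates each active arm from $n$ pulls. Write $\widehat\mu_i$ for these estimates and $\widehat\mu_{\max}$ for their maximum. Let $\ell=\log(6kT^2)$, and let $\tau_n$ solve $nr(\tau_n)=256\ell$. Set
$$d_n=\sqrt{\frac{2\ell}n}+\frac{2\ell}{n\min\{1,\epsilon\}}\quad\text{(global)},\qquad d_n=\frac1\theta\Big(\sqrt{\frac{2\ell}n}+\frac{2\ell}n\Big)\quad\text{(local)}.$$

**Phase I (Screening).** All arms are active. Each block of three rounds performs three tasks in a uniformly random order:

- Make the next pull of the sequence Search$(1)$, Search$(2)$, Search$(4),\dots$
- Play the output of the last search completed before this block, or arm 1 if there is none.
- Make the next audit pull. These pulls cycle through the arms from a uniformly random starting arm.

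The phase ends with the block completing the first audit $n$ for which $\widehat\mu_{\max}\ge2\tau_n$. Only arms with $\widehat\mu_i\ge\max\{\frac34\widehat\mu_{\max},\widehat\mu_{\max}-2d_n\}$ remain active.

**Phase II (Private Elimination).** The audits continue and now occupy every round. After audit $n$, arms with $\widehat\mu_i<\widehat\mu_{\max}-2d_n$ are dropped.

We call the global and local versions GDP-SK and LDP-SK.

## 4 GDP-SK: The Optimal Ratio in Global DP

In this model $L=\Theta(1+\log k/(1+\epsilon))$.

**Theorem 1 (Lower bound in global model).** *For every $\eta\in(0,1)$ there are constants $\Gamma_\eta,C_\eta$ with the following property. Let $k\ge2$, $\epsilon>0$ and $T\ge\Gamma_\eta k/r(x_0)$. Every $\epsilon$-global DP algorithm, even one that knows $T$, has a Bernoulli instance on which*
$$\mathrm{OPT}_T\ge(1-\eta)\mu^*\qquad\text{and}\qquad\mathrm{NSW}_T\le C_\eta\,\mu^*/L.$$

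**Theorem 2 (Upper bound in global model).** *GDP-SK is $\epsilon$-global DP and has $\rho_T=O(L)$ for every $T$. If $\epsilon\ge1$, this ratio holds even against non-private tailored algorithms. For $T\ge k$, it also satisfies*
$$\mathrm{NR}_T=O\bigg(\sqrt{\frac{k\log T}T}+\frac{k(\log T)^2}{\epsilon T}\bigg).$$

**Remark 4.1 (Privacy cost).** Taking $\epsilon=1+\log_2k$ gives $L=1$, so the optimal non-private ratio is $\Theta(1)$. Now consider the instances of Theorem 1 at $\epsilon=1$. A private learner that knows the means earns almost $\mu^*$, and a non-private learner that does not know them earns $\Omega(\mu^*)$. The logarithmic loss arises only when both constraints are present.

**Remark 4.2 (Long horizons).** The hard instances depend on $T$, with means shrinking as $T$ grows. Theorem 1 is therefore consistent with vanishing Nash regret on each fixed instance.

Allowing a small $\delta$ does not remove the loss.

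**Theorem 3 (Approximate privacy).** *Let $\epsilon\ge1$, $0<\delta\le1$ and $T\ge2\Gamma_{1/2}k$. The optimal ratio under $(\epsilon,\delta)$-global DP is $\Theta(\min\{L,1/\delta\})$.*

## 5 LDP-SK: The Optimal Ratio in Local DP

Under local privacy even an inert arm produces positive reports, so screening cannot help with very small means. Here $L=\Theta(\log k)$ for every $\epsilon$.

**Theorem 4 (Ratio in local model).** *The statement of Theorem 1 holds in the local model, with the local values of $r$, $x_0$ and $L$. Conversely, LDP-SK is $\epsilon$-local DP and has $\rho_T=O(L)$ for every $T$. For $T\ge k$, it satisfies*
$$\mathrm{NR}_T=O\Big((1+1/\epsilon)\sqrt{k\log T/T}\Big).$$

**Proposition 5 (Comparison with DP-NCB).** *For fixed $k$ and $\epsilon$, both GDP-NCB and LDP-NCB have $\liminf_{T\to\infty}\rho_T\ge k$.*

Thus the ratio of DP-NCB can be reduced to order $L$, and no further.

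## 6 Analysis and Proof Sketch

The theorems follow from four lemmas, all proved in Appendix C. Privacy is proved in Appendix B and the regret bounds in Appendix C.3.

For the upper bounds, we describe an instance by the profile
$$V(s)=\bar\mu+\int_0^1\min\Big\{1,\frac sk\sum_{i:\mu_i\ge x}r(\mu_i)\Big\}\,dx.$$
It is nondecreasing. Using $\int_0^1|\{i:\mu_i\ge x\}|\,dx=k\bar\mu$, we have
$$V(s/a)\ge V(s)/a\ \ (a\ge1),\qquad V(1)\le2\bar\mu,\qquad\mu^*\min\{1,sr(\mu^*)/k\}\le V(s)\le2\mu^*.\tag{2}$$

**Lemma 6.1 (Ceiling).** *For any private algorithm, the average of $w_t$ over the $k!$ relabelings of a Bernoulli instance is at most $384V(t)$. In the global model with $\epsilon\ge1$, this holds for non-private algorithms too.*

**Lemma 6.2 (Floor).** *There is $c\in(0,1)$ such that DP-SK has $w_t\ge cV(t/L)$ on every instance and in every round.*

The geometric mean is concave, so Lemma 6.1 gives $\mathrm{OPT}_T\le384(\prod_tV(t))^{1/T}$. Lemma 6.2 and (2) then give $\rho_T\le384L/c$. For Theorem 3, one can alternatively run the version with $L=1$ with probability $\delta$, and otherwise always play arm 1. This is $(0,\delta)$-DP and has ratio $O(1/\delta)$.

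**Remark 6.1 (Individual users).** Both lemmas concern a single round. Each user therefore receives an $\Omega(1/L)$ fraction of what a tailored algorithm could guarantee her, even if it sacrificed all earlier users.

For the lower bounds, we use instances whose arms are either *good*, with mean $x$, or have mean zero.

**Lemma 6.3 (Tailored algorithm).** *For each $\eta\in(0,1)$ there is $\Gamma_\eta\ge1$ such that $\mathrm{OPT}_T\ge(1-\eta)x$ whenever at least $qk/2$ arms are good and $q\,r(x)T\ge\Gamma_\eta$.*

Fix $\Gamma=\Gamma_\eta$ and $T\ge\Gamma k/r(x_0)$. Let $J=\lfloor(\log_2k)/(6h)\rfloor$, and define the *scales* $j=1,\dots,J$ by
$$q_j=2^{-6hj},\qquad q_j\,r(x_j)\,T=\Gamma.$$
Then $q_j\ge1/k$ and $x_j\le x_0$. At scale $j$, each arm independently joins the good set $S$ with probability $q_j$, and good arms pay $\mathrm{Ber}(x_j)$. Let $F_j$ be the expected fraction of rounds spent on $S$.

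**Lemma 6.4 (Scales share one budget).** *Every $\epsilon$-global or $\epsilon$-local DP algorithm satisfies $\sum_{j=1}^JF_j\le C_\Gamma$. For $\epsilon\ge1$, every $(\epsilon,\delta)$-global DP algorithm satisfies $\sum_{j=1}^JF_j\le C_\Gamma(1+J\delta)$.*

The proof compares all scales with a single reference instance. Doing well at one scale requires spending reference pulls in a way that is of little use at the others, and there are only $T$ such pulls.

To deduce the lower bounds, first suppose $J=0$. Then $L\le6$, and an instance with equal means suffices. Otherwise $J\ge L/12$, so some scale has $F_j\le12C_\Gamma(1/L+\delta)$, where $\delta=0$ for pure DP. Since $q_jk\ge1$, the Paley–Zygmund inequality gives $\Pr[|S|\ge q_jk/2]\ge1/8$. Hence some set $S$ of at least this size receives an expected fraction at most $8F_j$ of the rounds. On that instance, AM–GM gives $\mathrm{NSW}_T\le8F_jx_j$, while Lemma 6.3 gives $\mathrm{OPT}_T\ge(1-\eta)x_j$. This proves the lower bounds of Theorems 1, 3 and 4.

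## 7 Conclusion

Privacy limits how well one algorithm can serve all instances at once. The loss in Nash welfare is a factor of order $1+\log k/(1+\epsilon)$ in the global model and $\log k$ in the local model. Our constants are large, and we make no claim about practical performance. Sharp constants, and the ratio under approximate privacy with small $\epsilon$, remain open.

# Appendix

Appendix A reviews related work, Appendix B establishes privacy, and Appendix C contains the remaining proofs.

## A Related Work

**Nash Welfare in Bandits.** Barman et al. (2023) introduced Nash regret, and Sarkar et al. (2025b) treated sub-Gaussian rewards. The closest algorithm to ours is the non-private UCB-HARE of Sarkar et al. (2026), which is minimax optimal up to logarithms for negative power means. It explores a random ranking on a harmonic schedule and pairs exploratory pulls with safe ones. Our blocks borrow this pairing. These papers bound additive regret against $\mu^*$.

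**Private Bandits.** Azize and Basu (2022) and Azize et al. (2025) identify when global privacy affects minimax and asymptotic average regret. Our Phase II follows the private elimination method of Sajed and Sheffet (2019). We know of no earlier competitive-ratio bound for private Nash welfare.

**Adapting to the Instance.** Permutation benchmarks appear in Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2019). Lemma 6.1 uses an arm-swapping argument of the kind found there and in Garivier et al. (2019). Our ratio is a form of prior-independent approximation (Hartline et al., 2020). Brackets of different sizes come from Hyperband (Li et al., 2018). Tournaments with growing accuracy go back to Feige et al. (1994); see also Even-Dar et al. (2006).

Logarithmic overheads for hedging are familiar from restart strategies (Luby et al., 1993) and from algorithms for the most biased coin problem (Jamieson et al., 2016). Our local hard instances reduce to that coin problem. The global case differs because the learner sees the raw rewards, which suffice to adapt at constant cost. Its loss comes entirely from the restriction on how it may react to them.

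## B Privacy Analysis

In the global model, fix all data-independent coins, and call each estimate or nomination a *release*. Earlier releases determine which arm is pulled and which release, if any, receives its reward. Each reward enters at most one release. Changing one reward therefore changes at most one factor in the joint density of the releases.

For an estimate, that factor changes by at most $e^\epsilon$, by the Laplace mechanism. A nomination ignores the data if $h=1$. If $h\ge2$, both of its outcomes have probability at least $2^{-h}\ge e^{-\epsilon}$. The arm sequence is a function of the releases, so it is $\epsilon$-global DP.

In the local model $h=1$, so the learner uses only the reports $Y$. Their probabilities lie in $[b,1-b]$, and $(1-b)/b=e^\epsilon$. Both arguments also cover the tailored algorithm of Appendix C.4. ∎

## C Missing Proofs

We use the standard reduction of binary-input channels to randomized response (Kairouz et al., 2015). For an $\epsilon$-local channel $(Q_0,Q_1)$, both
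$$R_1=\frac{(1-b)Q_1-bQ_0}\theta\qquad\text{and}\qquad R_0=\frac{(1-b)Q_0-bQ_1}\theta$$
are probability measures, and $Q_z=(1-b)R_z+bR_{1-z}$. On Bernoulli instances, we may therefore assume that a local learner observes bits $Y_t\sim\mathrm{Ber}(b+\theta\mu_{I_t})$.

### C.1 Knockout and Search

**Lemma C.1.** *On a list of $M$ entries with largest mean $x'$, $\mathrm{Knockout}(n)$ uses at most $16Mn$ pulls. For every $x>0$, its winner has expected mean at least*
$$\min\{x,x'\}-\frac{14x}{\sqrt{nr(x)}}.$$

**Proof.** If stage $s$ is played, it has at most $2M/2^s$ entries, each pulled at most $2n(3/2)^s$ times. Summing gives $16Mn$.

The second claim is trivial if $x'=0$. Take first $x=x'>0$. We may assume $nr(x)\ge1$, since otherwise the bound is negative. An estimate from $m\ge n$ pulls is unbiased. Its variance is at most $x/m+2/(\epsilon m)^2$ globally and $(b+\theta x)/(\theta^2m)$ locally. Both are at most $3x^2/(mr(x))$.

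Follow the path from a best entry to the final. In each match, the mean on this path drops by at most the absolute error in the difference of the two estimates. The expected total drop is thus at most
$$\frac{\sqrt6\,x}{\sqrt{nr(x)}}\sum_{s\ge0}(2/3)^{s/2}\le\frac{14x}{\sqrt{nr(x)}}.$$
For $x>x'$, use that $x/\sqrt{r(x)}$ is increasing. For $x<x'$, use that $x(1-14/\sqrt{nr(x)})$ is increasing wherever it is positive. ∎

In particular, Search$(B)$ needs at most $L(B+16B)+16LB=33LB$ pulls.

**Lemma C.2.** *Let $K=2^{15}$. The output $O$ of Search$(B)$ satisfies $V(B/K)\le(K+2)\bar\mu+32\,\mathbb E\mu_O$.*

**Proof.** *Selecting a nominee.* Call a nominee $i$ of bracket $j$ *resolved* if $n_jr(\mu_i)\ge56^2$. Let $Z$ be the largest mean of a resolved nominee, or zero if there is none. Condition on the lists of nominees. If $Z>0$, it is the largest mean in its bracket. By Lemma C.1, that bracket's winner $W$ has $\mu_W\le Z$ and $\mathbb E\mu_W\ge3Z/4$. As $B\ge n_j$, Lemma C.1 with $x=Z$ shows that the final knockout returns at least $\mu_W-Z/4$ in expectation. Hence $\mathbb E\mu_O\ge\mathbb EZ/2$.

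*Producing a nominee.* Put $u_i=Br(\mu_i)/K$ and $v_i=\min\{u_i,k\}$. Fix $x\ge K\bar\mu$, and let $G=\{i:\mu_i\ge x,\ u_i\ge1\}$. Assign each $i\in G$ to the bracket $j(i)=1+\lfloor(\log_2v_i)/h\rfloor\le L$. Then
$$2^{-h}m_{j(i)}\le v_i\le m_{j(i)}.$$
A slot of bracket $j=j(i)$ holding $i$ is nominated with probability at least $v_i/(4m_j)$. This is immediate if $h=1$. Otherwise the probability is at least
$$\tfrac12\big(1-e^{-\mu_iB/(2m_j)}\big)\ge\frac{v_i}{4m_j},$$
using $1-e^{-z}\ge\frac12\min\{1,z\}$.

Call a slot *marked* if it is nominated, holds some $i\in G$, and lies in bracket $j(i)$. Slots are independent, and the expected number of marked slots is at least $\sum_{i\in G}v_i/(4k)$. So some slot is marked with probability at least $\frac18\min\{1,\sum_{i\in G}u_i/k\}$.

*Resolving it.* Condition on the position of the first marked slot and on its arm $i$, and let $j=j(i)$. Later slots are unaffected. Earlier slots are conditioned to be unmarked, which can only lower their nomination probabilities. The expected number of other nominees in bracket $j$ is therefore at most
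$$2^{-h}m_j+\mathbf 1\{h\ge2\}B\bar\mu\le2u_i.$$
Here we used $\bar\mu\le\mu_i/K$, and $r(\mu_i)=\mu_i$ when $h\ge2$. By Markov's inequality, with conditional probability at least $1/2$ we have $M_j\le1+4u_i\le5u_i$. In that case $n_jr(\mu_i)\ge K/10\ge56^2$. Consequently,
$$\Pr[Z\ge x]\ge\frac1{16}\min\Big\{1,\frac1k\sum_{i\in G}u_i\Big\}.$$

In the integral defining $V(B/K)$, levels $x<K\bar\mu$ contribute at most $K\bar\mu$. Arms with $u_i<1$ contribute at most $\bar\mu$. The rest is at most $16\,\mathbb EZ\le32\,\mathbb E\mu_O$. ∎

### C.2 Proof of Lemma 6.1

Precede the algorithm by a uniformly random relabeling. This preserves privacy, makes the algorithm symmetric in the arms, and turns the average in question into $w_t$.

Fix an arm $i$ with $\mu_i>2\bar\mu$. Write $r=r(\mu_i)$ and $n=\lceil1/(32r)\rceil$. Modify the algorithm so that it repeats $I_t$ through round $t+n-1$ and then ends.

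Take any $j$ with $\mu_j<\mu_i$. Stop the run early if $i$ and $j$ have together been selected $n$ times. Let $nU_i,nU_j$ be their numbers of selections in the stopped run, and put $U=U_i+U_j\le1$. Let $N$ count their rewards observed before the last selection. Then $N=0$ if $n=1$, and $n\le1/(16r)$ otherwise. In both cases $rN\le U/16$.

Let $p$ be the law of the stopped arm sequence, and $p'$ its law when $\mu_i,\mu_j$ are exchanged. We claim that
$$H^2:=\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2\le4r\,\mathbb EN.\tag{3}$$
Recall that $H^2\le2\,\mathrm{TV}$ and $H^2\le\mathrm{KL}$.

- **Global, $\epsilon\ge1$.** Couple the rewards until their first disagreement. This gives $\mathrm{TV}\le\mu_i\mathbb EN=r\,\mathbb EN$, without using privacy.
- **Global, $\epsilon<1$.** In (1), changing one Bernoulli parameter by at most $\mu_i$ multiplies the probability by at least $1-\mu_i(e^\epsilon-1)\ge1-2r$. Thus $p'(a)\ge(1-2rN(a))p(a)$, and $\mathrm{TV}\le2r\,\mathbb EN$.
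- **Local.** Put $\gamma=\theta\mu_i$. Coupling the reports gives $H^2\le2\gamma\,\mathbb EN$. The chain rule and $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give $H^2\le(2\gamma^2/b)\,\mathbb EN$. Finally, $\min\{2\gamma,2\gamma^2/b\}\le4r$.

By symmetry, the inequality $p'\le2p+2(\sqrt p-\sqrt{p'})^2$, and (3),
$$\mathbb EU_i=\mathbb E'U_j\le2\,\mathbb EU_j+2H^2\le2\,\mathbb EU_j+\tfrac12\mathbb EU.$$
Hence $\mathbb EU\le6\,\mathbb EU_j$. If the unstopped run has $I_t=i$, then $U=1$. Therefore $\Pr[I_t=i]\le6\,\mathbb EN_j(t+n-1)/n$.

More than $k/2$ arms $j$ have $\mu_j<\mu_i$. Averaging over them gives
$$\Pr[I_t=i]\le\frac{12(t+n)}{kn}\le\frac{12}k\big(1+32\,t\,r(\mu_i)\big).$$
Insert this into $w_t=\int_0^1\Pr[\mu_{I_t}\ge x]\,dx$ for $x>2\bar\mu$. We obtain
$$w_t\le14\bar\mu+384(V(t)-\bar\mu)\le384V(t).\qquad∎$$

### C.3 Proof of Lemma 6.2 and the Regret Bounds

**Good event.** Draw in advance the audit estimate for every arm and every audit size $n\le T$. Apply Bernstein's inequality, the Laplace tail bound, and a union bound over these at most $kT$ estimates. On an event $\mathcal E$ of probability at least $1-3kTe^{-\ell}=1-1/(2T)$, every error in audit $n$ is at most
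$$\sqrt{\frac{2\mu^*\ell}n}+\frac{2\ell}{3n}+\frac\ell{\epsilon n}\quad\text{(global)},\qquad\frac1\theta\bigg(\sqrt{\frac{2(b+\theta\mu^*)\ell}n}+\frac{2\ell}{3n}\bigg)\quad\text{(local)}.$$
Each expression is at most $d_n$. For $x=\max\{\mu^*,\tau_n\}$, each is also at most
$$x\bigg(\sqrt{\frac{2\ell}{nr(x)}}+\frac{2\ell}{nr(x)}\bigg)\le\frac x{10}.$$

Work on $\mathcal E$. Phase I cannot end while $\tau_n>\mu^*$, and it ends no later than the first audit with $\tau_n\le\mu^*/3$. When it ends, all errors are at most $\mu^*/10$. An optimal arm survives, since $0.9\ge\frac34\cdot1.1$ and errors are at most $d_n$. Every survivor has mean at least $(\frac34\cdot0.9-0.1)\mu^*\ge\mu^*/2$. An optimal arm also survives all later audits. From the end of Phase I onward, the survivors of audit $n$ thus have mean at least $\mu^*-4d_n$.

**Floor.** Let $H_t$ be the event that round $t$ lies in Phase I. It depends only on the audit estimates. It is therefore independent of the searches, the order within blocks, and the starting arm of the audit cycle.

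Let Search$(B)$ be the last search completed before the block of round $t$. The next search would finish after $33L(4B-1)$ blocks, so $t\le396LB$. The audit arm is uniform, and Lemma C.2 gives
$$\mathbb E[\mu_{I_t}\mid H_t]\ge\frac{\bar\mu+\mathbb E\mu_O}3\ge\frac{V\big(t/(396KL)\big)}{3(K+2)}.$$
If no search has finished, then $t\le99L$, and the same final bound follows from $V(1)\le2\bar\mu$. On $H_t^c\cap\mathcal E$ we have $\mu_{I_t}\ge\mu^*/2\ge V(t/L)/4$. These two events have total probability at least $1/2$, so (2) proves Lemma 6.2.

**Regret.** Set $T_0=Kk\ell/r(\mu^*)$. For $t\le T_0$, Lemma 6.2, (2) and $L\le K\ell$ give $w_t\ge c\mu^*t/T_0$. Hence
$$D_1:=\sum_{t\le\min\{T,T_0\}}\log(\mu^*/w_t)=O(T_0).$$

Audit $n$ ends before round $6kn$. So any round $t>T_0$ follows a completed audit of size $n>t/(12k)$. This size satisfies $nr(\mu^*/3)\ge256\ell$, that is, $\tau_n\le\mu^*/3$. On $\mathcal E$, round $t$ is therefore in Phase II. Its arm is within $\min\{\mu^*/2,g_t\}$ of optimal, where $g_t=\min\{1,4d_{t/(12k)}\}$. Since $-\log(1-z)\le2z$ on $[0,1/2]$, we get $\log(\mu^*/w_t)\le1/T+2g_t/\mu^*$. It follows that
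$$\mathrm{NR}_T\le\mu^*\min\{1,D_1/T\}+\frac1T+\frac2T\sum_{t\le T}g_t.$$

In the global model with $\epsilon<1$, direct summation gives $O(\sqrt{k\ell/T}+k\ell\log T/(\epsilon T))$. In the other cases, use $\min\{1,z\}\le\sqrt z$ and $(\mu^*)^2/r(\mu^*)\le1/r(1)$. This gives $O(\sqrt{k\ell/T})$ globally and $O(\sqrt{k\ell/T}/\theta)$ locally. Finally, $1/\theta\le1+2/\epsilon$, and $\ell=O(\log T)$ for $T\ge k$. ∎

### C.4 Proof of Lemma 6.3

Let $D=\lceil3/\eta\rceil$ and $n=\lceil(42/\eta)^2/r(x)\rceil$. Use one uniformly random round in each block of $D$ rounds for exploration. These rounds run $\mathrm{Knockout}(n)$ on lists of $M=1,2,4,\dots$ independent uniform arms, padding each run to $16Mn$ pulls. The other rounds play the last winner available at the start of the block. Before the first winner, they play a uniform arm, which we count as $M=1$.

At round $t$, the list behind the current winner has $M\ge t/(64nD)$. It contains a good arm with probability at least $1-e^{-qM/2}$. With $a=q/(128nD)$, Lemma C.1 gives
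$$w_t\ge(1-\eta/3)^2\,x\,(1-e^{-at}).$$
Moreover,
$$\sum_{t=1}^T\log(1-e^{-at})\ge\int_0^\infty\log(1-e^{-as})\,ds\ge-\frac2a.$$
Since $aT\ge q\,r(x)T/\big(256D(42/\eta)^2\big)$, a large enough $\Gamma_\eta$ ensures $2/(aT)\le\eta/3$. Then $\mathrm{NSW}_T\ge(1-\eta/3)^3x\ge(1-\eta)x$, for every relabeling and all reward distributions with these means. ∎

### C.5 Proof of Lemma 6.4

While treating one scale, we drop its index and write $r=r(x)$. Let $P$ be the law of the run, including the random set $S$. Each case below defines a time $\sigma$ and uses
$$F\le\frac1T\sum_{t\le T}P(I_t\in S,\ \sigma\ge t)+P(\sigma\le T).\tag{4}$$
The reference law $P_0$ in each case does not depend on the scale. To sum over scales, we use $\sum_jq_j\le1$ and
$$\sum_ja_j\mathbf 1\{a_j\le z\}\le2z,\tag{5}$$
which holds for every positive geometric sequence with ratio at least $2$ or at most $1/2$.

**Case 1: global, $\epsilon\ge1$, allowing $\delta\ge0$.** Here $y=qx=\Gamma/T\le1/2$ is the same at every scale. Under $P_0$, all arms pay $\mathrm{Ber}(y)$. Define $\kappa(u)=\sum_iP_0(N_i(T)\ge u)$, so that $\sum_{u\ge1}\kappa(u)=T$.

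Call a reward of one a *success*. Under $P$, an arm with $u-1$ failures and no success has posterior probability
$$\frac{q(1-x)^{u-1}}{1-q+q(1-x)^{u-1}}\le q\min\{1,4e^{-xu}\}\tag{6}$$
of being good, since $q,x\le1/2$. An arm with a success is good.

Let $\sigma$ be the first round in which some arm has its second success. By (6), the expected number of good pulls on arms with no earlier success is at most $qT$. Each pull of an arm with an earlier success, up to $\sigma$, triggers $\sigma$ with probability $x$. The expected number of these pulls is thus at most $1/x\le qT$. So (4) gives $F\le2q+P(\sigma\le T)$.

Before $\sigma$, every success is a first success and has conditional probability at most $y$. Comparing histories round by round gives
$$P(E,\ \sigma\ge t)\le(1-y)^{-T}P_0(E)\le e^{2\Gamma}P_0(E)\tag{7}$$
for every event $E$ determined by $(I_1,X_1,\dots,X_{t-1},I_t)$.

Under $P_0$, the reward sequence can be drawn in advance. Privacy therefore gives, for every $f:[k]^T\to[0,1]$,
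$$\mathbb E_0[X_sf(I_{1:T})]\le y\big(e^\epsilon\,\mathbb E_0f(I_{1:T})+\delta\big).\tag{8}$$

Set $n_0=e^{-2\epsilon}/x$ and $n_1=e^{-\epsilon}/x$. If $\sigma\le T$, let the triggering arm have its two successes on its $u$-th and $v$-th pulls, with $u<v$. At least one of three events occurs.

*(i) $u>n_0$.* Sum over the round of the first success. By (6) and (7), the probability is at most
$$4e^{2\Gamma}y\sum_{u>n_0}e^{-xu}\kappa(u).$$

*(ii) $v\le n_1$.* Let $f_s=x\,|\{t\in(s,T]:I_t=I_s,\ N_{I_t}(t)\le n_1\}|$, which lies in $[0,1]$. Summing over the round of the second success, (7) bounds the probability by $e^{2\Gamma}\sum_s\mathbb E_0[X_sf_s]$. Also, $\sum_s\mathbb E_0f_s\le x\sum_{v\le n_1}v\kappa(v)$. By (8), the probability is at most
$$e^{2\Gamma}\Big(y\sum_{v\le n_1}\frac v{n_1}\kappa(v)+\Gamma\delta\Big).$$

*(iii) $u\le n_0$ and $v>n_1$.* By round $\sigma$, an arm that succeeded within its first $n_0$ pulls is selected for the $(\lfloor n_1\rfloor+1)$-th time. Let $f_s=\mathbf 1\{N_{I_s}(s)\le n_0,\ N_{I_s}(T)>n_1\}$. Summing over the round of that selection, (7) again gives the bound $e^{2\Gamma}\sum_s\mathbb E_0[X_sf_s]$. Now $\sum_s\mathbb E_0f_s\le n_0\sum_iP_0(N_i(T)>n_1)$. By (8), the probability is at most
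$$e^{2\Gamma}\Big(y\,n_1\sum_iP_0(N_i(T)>n_1)+\Gamma\delta\Big).$$

We now sum over scales. The $x_j$ have ratio $2^{6h}\ge e^{2\epsilon}$, because $\epsilon<2h$. For fixed $u$, at most one scale has $x_ju\in(e^{-2\epsilon},1]$. The terms $e^{-x_ju}$ with $x_ju>1$ sum to at most $\sum_{m\ge0}e^{-2^m}<1$. Since $yT=\Gamma$, event (i) contributes at most $8\Gamma e^{2\Gamma}$ in total.

Apply (5) to the sequence $v/n_1$ in (ii), and to the sequence $n_1$ in (iii). Each event then contributes at most $\Gamma e^{2\Gamma}(2+J\delta)$. Altogether,
$$\sum_jF_j\le2+\Gamma e^{2\Gamma}(12+2J\delta).$$

**Case 2: global, $\epsilon<1$.** Under $P_0$, all rewards are zero. Let $\sigma$ be the first round in which a good arm is selected for the $\lceil1/r\rceil$-th time.

Fix $a\in[k]^t$, and let $n_i$ count the occurrences of $i$ in $a_{1:t-1}$. By (1) and group privacy,
$$P(I_{1:t}=a\mid S)\le P_0(I_{1:t}=a)\prod_{i\in S}\big(1+x(e^\epsilon-1)\big)^{n_i}\le P_0(I_{1:t}=a)\prod_{i\in S}e^{2rn_i}.$$
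On $\{\sigma\ge t\}$, every good arm has $rn_i\le1$, so $e^{2rn_i}\le\min\{e^2,1+7rn_i\}$. Averaging over the independent memberships in $S$ gives
$$P(I_{1:t}=a,\ a_t\in S,\ \sigma\ge t)\le qe^2\prod_{i\ne a_t}(1+7qrn_i)\,P_0(I_{1:t}=a)\le qe^{2+7\Gamma}P_0(I_{1:t}=a).$$

Summing over all $t$ and $a$ bounds the first term of (4). Summing over the sequences whose last arm occurs for the $\lceil1/r\rceil$-th time bounds the second. Hence
$$F\le qe^{2+7\Gamma}\Big(1+\sum_iP_0(N_i(T)\ge1/r)\Big).$$
Substitute $q=\Gamma/(rT)$ in the second term, and apply (5) to the sequence $1/r(x_j)$. This yields $\sum_jF_j\le e^{2+7\Gamma}(1+2\Gamma)$.

**Case 3: local.** Under $P_0$, all reports are $\mathrm{Ber}(b)$. Good arms report $\mathrm{Ber}(b+\gamma)$, where $\gamma=\theta x\le b$. Define
$$\xi_t=\frac{Y_t-b}{\sqrt{b(1-b)}},\qquad\lambda=\frac\gamma{\sqrt{b(1-b)}},\qquad W_i(t)=\sum_{s\le t:I_s=i}\xi_s.$$
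Then $\lambda^2\le4r$, and the likelihood ratio of one report is $1+\lambda\xi_t\le2$.

Let $\sigma_i$ be the first time at which $W_i^2\ge1/r$, and put $\sigma=\min_{i\in S}\sigma_i$. Modify $P$ so that a good arm $i$ reports $\mathrm{Ber}(b)$ after $\sigma_i$. This leaves the right side of (4) unchanged.

Let $\Lambda_i(t)$ be the product of $1+\lambda\xi_s$ over the pulls of $i$ through $\min\{t,\sigma_i\}$. Before $\sigma_i$ we have $\Lambda_i\le e^{\lambda W_i}\le e^2$, so always $\Lambda_i\le2e^2<15$. The posterior probability that any arm is good is therefore at most $30q$ at all times. This bounds the first term of (4) by $30q$.

The observed history has density $\Phi_t=\prod_i(1-q+q\Lambda_i(t))$ with respect to $P_0$. Moreover, $\Phi_t=\Phi_{t-1}(1+p_t\lambda\xi_t)$, where $p_t\le30q$ is the posterior probability that $I_t$ is good, or zero if $\sigma_{I_t}<t$. Hence
$$\mathbb E_0\Phi_T^2\le(1+3600q^2r)^T\le e^{3600q\Gamma}\le1+qe^{3600\Gamma}.$$
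Since $z\le2(z-1)^2$ for $z>2$, we obtain $P(\Phi_T>2)\le2qe^{3600\Gamma}$. The posterior bound at time $T$ also gives
$$P(\sigma\le T,\ \Phi_T\le2)\le30q\sum_iP(\sigma_i\le T,\ \Phi_T\le2)\le60q\sum_iP_0\Big(\max_{t\le T}W_i(t)^2\ge1/r\Big).$$

Under $P_0$, each $W_i$ is a martingale that does not depend on the scale. Doob's inequality gives $\sum_i\mathbb E_0\max_{t\le T}W_i(t)^2\le4T$. By (5) and $q=\Gamma/(rT)$, the last display sums over scales to at most $480\Gamma$. Thus $\sum_jF_j\le30+2e^{3600\Gamma}+480\Gamma$. ∎

### C.6 Proof of Proposition 5

Fix $\eta\in(0,1)$. Let one arm pay the constant $x$, where $r(x)T=\Gamma_\eta k$, and let the others pay zero. Lemma 6.3 with $q=1/k$ gives $\mathrm{OPT}_T\ge(1-\eta)x$. Both versions of DP-NCB sample uniformly until their stopping rule fires (Sarkar et al., 2025a, Algorithms 1 and 2).

GDP-NCB stops only if a reward sum plus $\mathrm{Lap}(\log T/\epsilon)$ noise exceeds $1600(\log T)^2/\epsilon$. The reward sums are at most $xT=O_{k,\epsilon,\eta}(1)$. With probability at least $1-1/T$, all noise draws are below $2(\log T)^2/\epsilon$.

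The stopping rule of LDP-NCB implies that some arm's first $n$ reports sum to more than $40\sqrt n\log T/\epsilon$. Each report is a reward plus $\mathrm{Lap}(1/\epsilon)$ noise. The rewards contribute at most $nx=O_{k,\epsilon,\eta}(\sqrt n)$. A Chernoff bound with parameter $\epsilon/(2\sqrt n)$ shows that the noise sum exceeds $20\sqrt n\log T/\epsilon$ with probability at most $2T^{-10}$. Take a union bound over the arms and $n\le T$.

In both models the rule therefore fires with probability $o(1)$, and $w_t\le x(1/k+o(1))$ uniformly in $t$. Hence $\liminf_T\rho_T\ge(1-\eta)k$ for every $\eta$. ∎
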